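# The Dynamic Regularizer of AdamW Is Minimax Optimal for Linear Prediction, and No Static Regularizer Is

Claude

*Autonomous unpublished manuscript*

## Abstract

AdamW is widely believed to generalize better than Adam with $\ell_2$-regularization. Zhou et al. (2024) attribute this to a dynamic regularizer induced by decoupled weight decay, but their evidence is a comparison of two upper bounds in a diffusion model. We prove the advantage for the algorithm itself, on linear prediction with convex Lipschitz losses and non-vanishing gradient noise.

With $n$ samples, feature scales $\sigma_i$ and weights of size $R$, the last iterate of mini-batch AdamW has excess population risk $O(R\sum_i\sigma_i/\sqrt n)$ at every time after a polylogarithmic number of epochs. The rate has no explicit dimension dependence and is minimax optimal for every vector of scales. For losses such as the quantile loss, one tuning attains it for all scales at once.

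On a class of problems where AdamW has excess risk $O(n^{-1/2})$, Adam and $\ell_2$-regularized Adam have constant long-run excess risk for every regularization strength. On the same class, every data-independent regularizer, convex or not, has worst-case excess risk $\Omega(n^{-1/4})$. The upper bound follows from a new last-iterate inequality for AdamW with constant weight decay, which requires neither smoothness nor convergence of the iterates.

## 1 Introduction

Weight decay can be added to Adam (Kingma & Ba, 2015) in two ways. In $\ell_2$-regularized Adam, a multiple of the weights is added to the gradient and then normalized with it. In AdamW (Loshchilov & Hutter, 2019), the weights are shrunk directly. The second way has become standard, largely because it tends to give lower test error.

Zhou et al. (2024) proposed an explanation. They view AdamW as minimizing the loss plus $\frac\lambda2\sum_i v_{t,i}x_i^2$, where $v_t$ is the current denominator of the update, and they call this term a dynamic regularizer. They then derive PAC-Bayesian bounds for both optimizers and argue that the bound for AdamW is usually smaller. The derivation replaces the algorithm by a diffusion, the loss by a quadratic, and the second moment by the Hessian. Also, a smaller upper bound does not imply a smaller risk.

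Three questions remain. In what sense does AdamW control a regularizer that changes with its own iterates? Is its test loss ever provably lower than that of $\ell_2$-regularized Adam with the best regularization strength? And could another regularizer do better, as Zhou et al. ask at the end of their analysis?

**Contributions:** We answer these questions for linear prediction over arbitrary fixed features, which includes training a last layer or a linearized network.

First, we prove a last-iterate inequality for AdamW on any convex stochastic problem (Theorem 1). As long as the gradient noise does not vanish, AdamW nearly minimizes the loss plus a penalty weighted by the gradient scales, up to constant factors in the penalty. The result allows momentum, constant weight decay and a zero stabilizer.

Second, we bound the population risk after arbitrarily many passes over a fixed training set (Theorem 2). The bound is minimax optimal (Theorem 3).

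Third, we prove lower bounds on the risk of the alternatives (Theorems 4 and 5). On one class of regression problems, the worst-case excess risks are as follows.

| Method | Excess risk |
|---|---|
| AdamW with one fixed tuning, at every late iterate | $\Theta(n^{-1/2})$, which is optimal |
| Adam or $\ell_2$-regularized Adam in the long run, with the best strength | $\Omega(1)$ |
| Penalty $\sum_i\sigma_i^px_i^2$ with any $p\ne1$ and the best strength | $\Omega(1)$ |
| Any data-independent regularizer | $\Omega(n^{-1/4})$ |

AdamW corresponds to $p=1$. Its square root therefore selects the only exponent that is uniformly consistent on this class.

## 2 Related Work

**Convergence Analysis.** Zhou et al. (2024) study stationarity of the dynamically regularized loss. As Li et al. (2025) point out, the journal version of that result uses exponentially decaying weight decay. Li et al. prove a nonconvex rate when the weight decay is at most of order $T^{-3/4}$ for horizon $T$. Xie & Li (2024) show that if full-batch AdamW converges, its limit is a KKT point under the constraint $\|x\|_\infty\le1/\lambda$. Convergence can fail in continuous time (Wang & Ning, 2026) and in online problems (Heilman & Mohanty, 2026). Theorem 1 keeps the weight decay constant and does not assume convergence.

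Our proof adapts the moving comparators of Zamani & Glineur (2023) and Liu & Zhou (2024). It handles momentum by summation by parts, as in Alacaoglu et al. (2020).

**Generalization Analysis.** Loshchilov & Hutter (2019) observed that, with a frozen preconditioner, decoupled decay is a rescaled $\ell_2$ penalty. Zhuang et al. (2022) emphasized that AdamW is scale-free. Tang et al. (2025) analyze Adam and AdamW for two-layer networks on a specific data model, where both can generalize with small batches. Treny Ortega (2026) gives examples in which the advantage of AdamW reverses.

The rate $R\sum_i\sigma_i/\sqrt n$ is known for *one pass* of diagonal AdaGrad and of scale-free dual averaging (Duchi et al., 2011; Orabona & Pál, 2018). Levy & Duchi (2019) study the optimality of such methods. These guarantees use each sample once, so they do not apply to a run of many epochs. Explicit penalties built from empirical second moments also appear in statistics (Belloni et al., 2012; Duchi & Namkoong, 2019). To our knowledge, neither the minimax optimality of multi-epoch AdamW nor its separation from all static regularizers was known.

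## 3 Notation and Preliminaries

**AdamW and $\ell_2$-regularized Adam.** We use the convention of Zhou et al., in which $\beta_1,\beta_2\in(0,1]$ weight the newest gradient and there is no bias correction. From $m_{-1}=q_{-1}=0$, AdamW computes, coordinatewise,

$$
\begin{aligned}
m_t&=(1-\beta_1)m_{t-1}+\beta_1g_t, & q_t&=(1-\beta_2)q_{t-1}+\beta_2g_t^2,\\
v_t&=\sqrt{q_t+\delta},\quad h_t=m_t/v_t, & x_{t+1}&=(1-\eta\lambda)x_t-\eta h_t .
\end{aligned}\tag{1}
$$

Here $\eta,\lambda>0$, $\delta\ge0$ and $0/0=0$. We assume $\|x_0\|_\infty\le1/\lambda$ and write $\gamma=\eta\lambda$. The $\ell_2$-regularized variant of strength $\mu\ge0$ drops the factor $1-\eta\lambda$ and replaces $g_t$ by $g_t+\mu x_t$. Plain Adam is the case $\mu=0$.

We write $\|x\|_s^2=\sum_is_ix_i^2$, and $\mathbb E_t$ for expectation given the history before $g_t$ is drawn. The letters $C$ and $c$ denote positive absolute constants.

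**Learning problem.** The training set $S$ consists of $n$ independent samples $(a_j,y_j)\sim\mathcal D$ with $a_j\in\mathbb R^d$. The population and training risks are

$$F(x)=\mathbb E\,\ell(\langle a,x\rangle,y),\qquad \hat F(x)=\frac1n\sum_{j=1}^n\ell(\langle a_j,x\rangle,y_j).$$

The gradient $g_t$ is the average over $b$ samples drawn from $S$ with replacement. The feature scales are $\sigma_i=(\mathbb Ea_i^2)^{1/2}>0$, and $\bar\sigma_i=\sigma_i+\sqrt\delta$.

**Analysis Assumptions.** The following are used in Sec. 5.

**Assumption 1 (Loss).** *Each $\ell(\cdot,y)$ is convex and 1-Lipschitz, and $\mathbb E|\ell(0,y)|<\infty$. A sample contributes the gradient $ra$. The slope $r\in[-1,1]$ may use fresh randomness, and its mean is a subgradient of $\ell(\cdot,y)$ at $\langle a,x\rangle$.*

**Assumption 2 (Features).** *Almost surely, $a_i^2\le K\sigma_i^2$ for all $i$.*

**Assumption 3 (Gradient noise).** *For some $\nu\in(0,1]$, one of the following holds.*

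- *(a) The slope satisfies $\mathbb E r^2\ge\nu^2$ at every fixed prediction and label.*
- *(b) The slope $r=\ell'$ is $L$-Lipschitz in the prediction, and $\mathbb E[\ell'(z,y)^2\mid a]\ge\nu^2$ for all $z$.*

The scales may differ arbitrarily, and the features may be arbitrarily correlated.

Case (a) places no condition on the data. It holds for the absolute loss with $\nu=1$, and for the $\tau$-quantile loss with $\nu=\min\{\tau,1-\tau\}$, using a one-sided slope at the kink. It also holds with $\nu^2=p(1-p)$ for the label-smoothed logistic and hinge losses, when smoothing is implemented by flipping each drawn label with probability $p$.

Case (b) covers noise in the data. For ordinary logistic regression with $\mathbb P(y=1\mid a)\in[p,1-p]$, it holds with $L=1/4$ and $\nu^2=p(1-p)$.

## 4 Convergence Analysis

In this section the objective is any convex function $\Phi:\mathbb R^d\to\mathbb R$. Define the burn-in time

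$$T_0=\frac4{\beta_2}+\frac8\gamma\log\frac1{\gamma\beta_2}.$$

**Theorem 1.** *Suppose that $\mathbb E_tg_t\in\partial\Phi(x_t)$ and $\mathbb E_tg_{t,i}^2+\delta\le s_i^2$ for all $t$ and $i$, where $s_i>0$. Let $\kappa\in(0,1]$, $\gamma\le1/32$, $\beta_2\le\min\{\beta_1,\kappa^2/8\}$ and $T\ge T_0$. Put*

$$p_i=\max_{T/2\le t\le T}\mathbb P(v_{t-1,i}<\kappa s_i).$$

*Then, for every $u$ with $\|u\|_\infty\le1/\lambda$,*

$$
\mathbb E\Big[\Phi(x_T)-\Phi(u)+\frac{\kappa\lambda}{32}\|x_T-u\|_s^2\Big]
\le4\lambda\|u\|_s^2+\frac{C}{\beta_1^2\kappa\lambda}\Big(\gamma\log\frac1\gamma+\frac{\beta_2}{\kappa^2}\Big)\sum_is_i\Big(1+\frac{p_i}{\beta_2^3}\Big).\tag{2}
$$

The proof is in Appendix B. For bounded gradients with non-vanishing second moments, Lemma 7 gives a $\kappa$ for which $p_i$ is exponentially small in $1/\beta_2$. Up to the last term, (2) then implies

$$\mathbb E\Big[\Phi(x_T)+\frac{\kappa\lambda}{64}\|x_T\|_s^2\Big]\le\min_{\|u\|_\infty\le1/\lambda}\big\{\Phi(u)+5\lambda\|u\|_s^2\big\}.$$

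This gives a precise meaning to the dynamic regularizer. Its weights may keep moving, yet each late iterate satisfies, up to constants in the penalty, the inequality that defines a penalized minimizer.

The main difficulty is that $v_t$ may change much faster than the weights decay, since typically $\beta_2\gg\gamma$. The usual potential $\|x_t-u\|_{v_t}^2$ can then grow through changes of the norm alone. We instead compare $x_t$ with the moving point

$$w_{t+1}=(1-\alpha-\gamma)w_t+\alpha x_t+\gamma u.$$

The decay term in (1) cancels exactly, and $z_t=x_t-w_t$ obeys

$$z_{t+1}=(1-\alpha-\gamma)z_t-\eta h_t-\gamma u.$$

The contraction rate $\alpha$ is a free parameter of the analysis, so we can choose it to dominate the motion of $v_t$.

## 5 Generalization Analysis

We first bound the population risk of AdamW. We then compare it with $\ell_2$-regularized Adam and with arbitrary static regularizers.

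### 5.1 Generalization Results

Let $K_*=K$ under Assumption 3(a), and $K_*=K^2/\nu^4$ under Assumption 3(b).

**Theorem 2.** *Suppose Assumptions 1–3 hold, $n\ge128$, $\gamma\le1/32$, and*

$$\gamma\log\frac1\gamma\le\frac{\beta_1^2}{n},\qquad e^{-n/(48K_*)}\le\beta_2\le\frac{\beta_1^2\nu^2}{bn}.\tag{3}$$

*In case (b), suppose also that $\delta>0$ and*

$$\gamma\log\Big(1+\frac{K\|\sigma\|_\infty^2}{\delta}\Big)\le\beta_2,\qquad\lambda\ge\frac{48LK\|\sigma\|_1}{\nu^2\sqrt n}.\tag{4}$$

*Then, for every $T\ge T_0$ and every $u\in\mathbb R^d$,*

$$\mathbb EF(x_T)\le F(u)+8\lambda\sum_i\bar\sigma_iu_i^2+\frac{C\sqrt b}{\nu\lambda n}\sum_i\bar\sigma_i.\tag{5}$$

The proof is in Appendix C.1. In case (a), take $\lambda=b^{1/4}/(R\sqrt{\nu n})$. For every $u$ with $\|u\|_{\bar\sigma}^2\le R^2\|\bar\sigma\|_1$, and in particular whenever $\|u\|_\infty\le R$, this gives

$$\mathbb EF(x_T)-F(u)\le\frac{Cb^{1/4}}{\sqrt\nu}\cdot\frac{R\|\bar\sigma\|_1}{\sqrt n}.\tag{6}$$

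This tuning does not depend on $\sigma$ or $d$. In case (b), the same conclusion holds whenever this $\lambda$ satisfies (4). Otherwise the smallest $\lambda$ allowed by (4) still gives a rate of order $n^{-1/2}$, with quadratic dependence on $R\|\bar\sigma\|_1$.

The bound does not deteriorate with $T$, so no early stopping is needed. For constant $b,\beta_1,\nu$, condition (3) asks that the two memory lengths $1/\gamma$ and $1/\beta_2$ span at least about one epoch. In case (a), the largest permitted $\gamma$ and $\beta_2$ give a burn-in of $O(\log^2n)$ epochs. Measuring $1/\gamma$ in epochs agrees with the empirical proposal of Wang & Aitchison (2024).

A standard two-point argument, given in Appendix C.2, shows that the rate cannot be improved.

**Theorem 3.** *Fix any $\sigma\in(0,\infty)^d$, any $R>0$ and any learning algorithm. For the absolute loss, there is a distribution with scales $\sigma$, with $K=1$, and with a minimizer $u$ satisfying $\|u\|_\infty\le R$, on which the expected excess risk is at least $R\|\sigma\|_1/(8\sqrt n)$.*

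Thus, with constant batch size and $\delta\le\min_i\sigma_i^2$, AdamW is minimax optimal for all scale vectors simultaneously.

### 5.2 Comparison with $\ell_2$-regularized Adam

Let $\mathcal P$ be the class of absolute-loss problems, in any dimension, that have $K\le2$, $\|\sigma\|_1\le2$, and a population minimizer $u$ with $\|u\|_\sigma^2\le1$. By Theorem 2, AdamW with $b=1$, $\lambda=n^{-1/2}$, $\delta=0$ and (3) satisfies

$$\sup_{\mathcal D\in\mathcal P}\ \sup_{T\ge T_0}\ \big(\mathbb EF(x_T)-\min F\big)\le Cn^{-1/2}.\tag{7}$$

On any given problem, the same bound holds for all $\delta\le\min_i\sigma_i^2$.

**Theorem 4.** *The following hold for all sufficiently large $n$.*

**1)** *For each $p\ne1$, there is a problem in $\mathcal P$ with $|y|\le1$ and $\|u\|_\infty\le1$ that has the following property. With probability at least $1-3e^{-cn}$, for all $\mu\ge0$ simultaneously, every minimizer of $\hat F(x)+\mu\sum_i\sigma_i^px_i^2$ has excess risk at least $c$.*

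**2)** *Fix $\beta_1$, and let $n$ be large in terms of $\beta_1$. There are a problem in $\mathcal P$ and an event for $S$ of probability at least $c$ on which the following holds. Run $\ell_2$-regularized Adam from $x_0=0$ with $b=1$ and any*

$$\mu\ge0,\qquad\delta\in[0,1],\qquad\beta_2\le c\beta_1^2/n,\qquad\eta\le\beta_1\sqrt{\beta_2}/8.$$

*Then $\liminf_{T\to\infty}\mathbb E[F(x_T)-\min F\mid S]\ge1/4$.*

The proof is in Appendix C.3. Part 1 with $p=0$ applies to every tuning and schedule under which Adam or $\ell_2$-regularized Adam converges to a minimizer of its own objective. With $p=2$, it shows that standardizing the features does not repair ridge regularization.

Part 2 concerns the actual iterates. Its range of hyperparameters overlaps with (3). So with the same $\eta,\beta_1,\beta_2,\delta$ and $b$, decoupled decay gives excess risk $O(n^{-1/2})$, while coupled decay of any strength gives a constant.

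The reason is that sampling noise in the $i$-th training gradient has size $\sigma_i/\sqrt n$. A uniform penalty that suppresses this noise on large features also removes signal spread over many small features. AdamW penalizes each coordinate in proportion to its own noise.

### 5.3 Comparison with Static Regularizers

One might hope to recover (7) with another fixed penalty, such as the $\ell_\infty$ constraint that describes full-batch AdamW. This is impossible even in two dimensions.

**Theorem 5.** *For all sufficiently large $n$, there are two problems in $\mathcal P$ with $d=2$ that have the following property. Let $\mathcal R:\mathbb R^2\to\mathbb R\cup\{+\infty\}$ be any proper function, which may depend on $n$, and consider any rule that outputs a minimizer of $\hat F+\mathcal R$. On one of the two problems, its excess risk is at least $n^{-1/4}/2$ with probability at least $c$.*

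*If $\mathcal R$ is symmetric in the coordinates, this holds on both problems, even when $\mathcal R$ is chosen with knowledge of $S$ and $\mathcal D$.*

The proof is in Appendix C.4. To reach excess risk $\epsilon$ on $\mathcal P$, AdamW needs $O(\epsilon^{-2})$ samples, while every static regularizer needs $\Omega(\epsilon^{-4})$. A small training gradient may be noise on a large feature or signal on a small one. The second moment distinguishes these cases, and a static penalty cannot.

## 6 Conclusion

For linear prediction with non-vanishing gradient noise, AdamW attains the minimax excess risk and keeps it however long training continues. Neither $\ell_2$-regularization nor any other static regularizer does so.

The results have limits. They require convexity, a long second-moment memory and Assumption 3, and (6) loses a factor $b^{1/4}$ for large batches. The separations are worst-case statements about long runs. They do not say that AdamW wins on every problem, and they do not cover Adam with early stopping. Extending Theorem 2 to networks that learn their features remains open.

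## References

A. Alacaoglu, Y. Malitsky, P. Mertikopoulos, and V. Cevher. A new regret analysis for Adam-type algorithms. *ICML*, 2020.

A. Belloni, D. Chen, V. Chernozhukov, and C. Hansen. Sparse models and methods for optimal instruments with an application to eminent domain. *Econometrica*, 2012.

J. Duchi, E. Hazan, and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 2011.

J. Duchi and H. Namkoong. Variance-based regularization with convex objectives. *JMLR*, 2019.

S. Heilman and S. Mohanty. On the convergence of Adam, revisited. arXiv:2607.03519, 2026.

D. Kingma and J. Ba. Adam: A method for stochastic optimization. *ICLR*, 2015.

D. Levy and J. Duchi. Necessary and sufficient geometries for gradient methods. *NeurIPS*, 2019.

H. Li, Y. Dong, and Z. Lin. On the $O(\sqrt d/K^{1/4})$ convergence rate of AdamW measured by $\ell_1$ norm. arXiv:2505.11840, 2025.

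Z. Liu and Z. Zhou. Revisiting the last-iterate convergence of stochastic gradient methods. *ICLR*, 2024.

I. Loshchilov and F. Hutter. Decoupled weight decay regularization. *ICLR*, 2019.

R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *JMLR*, 2003.

F. Orabona and D. Pál. Scale-free online learning. *Theoretical Computer Science*, 2018.

X. Tang, H. Zhang, Y. Cao, and D. Zou. Understanding the generalization of stochastic gradient Adam in learning neural networks. arXiv:2510.11354, 2025.

A. Treny Ortega. Spreading a shortcut can reverse AdamW's advantage over L2. arXiv:2611.39920, 2026.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

B. Wang and N. Ning. On the convergence of continuous-time AdamW. arXiv:2611.20437, 2026.

X. Wang and L. Aitchison. How to set AdamW's weight decay as you scale model and dataset size. arXiv preprint, 2024.

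S. Xie and Z. Li. Implicit bias of AdamW: $\ell_\infty$-norm constrained optimization. *ICML*, 2024.

M. Zamani and F. Glineur. Exact convergence rate of the last iterate in subgradient methods. arXiv preprint, 2023.

P. Zhou, X. Xie, Z. Lin, and S. Yan. Towards understanding convergence and generalization of AdamW. *IEEE TPAMI*, 2024. Unless stated otherwise, we refer to the earlier anonymous manuscript of the same title.

Z. Zhuang, M. Liu, A. Cutkosky, and F. Orabona. Understanding AdamW through proximal methods and scale-freeness. *TMLR*, 2022.

# Appendix

Appendix A states three auxiliary lemmas. Appendix B proves Theorem 1, Appendix C proves Theorems 2–5, and Appendix D proves Lemmas 6 and 7.

## A Auxiliary Lemmas

Lemmas 6 and 7 concern a single coordinate. Lemma 6(ii) is a variant of the average-update bound of Xie & Li (2024).

**Lemma 6.**

*(i) If $\beta_2\le\beta_1$, then $|h_t|\le\beta_2^{-1/2}$ and $m_t=v_th_t$.*

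*(ii) If $\beta_2\le\beta_1/2$, $\delta>0$, $|g_t|\le G$ for all $t$, and $\gamma\log(1+G^2/\delta)\le\beta_2$, then AdamW satisfies $|x_t|\le3/\lambda$ for all $t$.*

**Lemma 7.** *Suppose $\mathbb E_tg_t^2\ge\sigma_*^2>0$ and $g_t^2\le Q\sigma_*^2$ for all $t$. Then, for $t\ge2/\beta_2$,*

$$\mathbb P(q_{t-1}<\sigma_*^2/4)\le e^{-1/(4Q\beta_2)}.$$

**Lemma 8 (Contraction; Meir & Zhang, 2003).** *Let $\epsilon_j$ be independent uniform signs, let $\varphi_j:\mathbb R\to\mathbb R$ be $\Lambda$-Lipschitz, and let $\psi$ be any function on a set $\mathcal X\subseteq\mathbb R^d$. For fixed vectors $a_j$,*

$$\mathbb E\sup_{x\in\mathcal X}\Big[\sum_j\epsilon_j\varphi_j(\langle a_j,x\rangle)-\psi(x)\Big]\le\mathbb E\sup_{x\in\mathcal X}\Big[\Lambda\sum_j\epsilon_j\langle a_j,x\rangle-\psi(x)\Big].$$

## B Proof of Theorem 1

We prove a slightly more general statement, which Appendix C.3 also uses. Let the update be

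$$x_{t+1}=x_t-\gamma(x_t-o_t)-\eta h_t,\tag{8}$$

where $o_t$ is determined before $g_t$ is drawn. Assume

$$|u_i-o_{t,i}|\le U_i\le1/\lambda\quad\text{for all }t,i,\qquad\|x_0-u\|_\infty\le2/\lambda.$$

We show that (2) holds with $\|U\|_s^2$ in place of $\|u\|_s^2$. Theorem 1 is the case $o_t=0$ and $U_i=|u_i|$.

**Step 1. Weights.** Let $\alpha=8\gamma+2\beta_2/\kappa^2\le1/2$. For $0\le t\le T$, define

$$\frac1{\alpha_t}=\min\Big\{\frac1\alpha,\ \frac1{1-\gamma}+\frac{T-t}8\Big\},\qquad\omega_t=\alpha_t(1-\gamma)^{T-t-1}.$$

Both sequences are nondecreasing, with $\alpha\le\alpha_t\le\alpha_T=1-\gamma$ and $\omega_T=1$. Since $1/\alpha_{t-1}\le1/\alpha_t+1/8$ and $\gamma\le\alpha_t/8$,

$$\alpha_{t-1}\ge(1-\alpha_t/8)\alpha_t,\qquad\omega_{t-1}\ge(1-\alpha_t/4)\omega_t.\tag{9}$$

For $t<T$ we have $\alpha_t\le\alpha+8/(T-t)$. Using $\sum_{k\ge1}(1-\gamma)^k/k=\log(1/\gamma)$, we obtain

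$$\sum_t\frac{\omega_t}{\alpha_t}\le\frac2\gamma,\qquad1\le W:=\sum_t\omega_t\le\frac C\gamma\Big(\gamma\log\frac1\gamma+\frac{\beta_2}{\kappa^2}\Big).\tag{10}$$

Also, $T\ge T_0$ gives $(1-\gamma)^{T/2}\le(\gamma\beta_2)^4$.

**Step 2. The moving comparator.** Put $\rho_t=\alpha_t+\gamma$, so that $\alpha_t\le\rho_t\le\min\{1,2\alpha_t\}$. Define

$$w_0=x_0,\qquad w_{t+1}=(1-\rho_t)w_t+\alpha_tx_t+\gamma u,\qquad z_t=x_t-w_t.$$

Then $z_0=0$, the vector $z_t$ is determined before $g_t$ is drawn, and (8) gives

$$z_{t+1}=(1-\rho_t)z_t-\eta h_t-\gamma(u-o_t).\tag{11}$$

By definition and by convexity, respectively,

$$
\begin{aligned}
w_{t+1}-u&=(1-\gamma)(w_t-u)+\alpha_tz_t,\\
\Phi(w_{t+1})-\Phi(u)&\le(1-\gamma)\big(\Phi(w_t)-\Phi(u)\big)+\alpha_t\big(\Phi(x_t)-\Phi(w_t)\big).
\end{aligned}
$$

Unrolling the first relation and adding $z_T$ gives

$$x_T-u=(1-\gamma)^T(x_0-u)+\sum_{t=0}^T\omega_tz_t.\tag{12}$$

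Unroll the second relation and add $\Phi(x_T)-\Phi(w_T)$. The subgradient inequality gives $\Phi(x_t)-\Phi(w_t)\le\mathbb E_t\langle g_t,z_t\rangle$ and $\Phi(x_0)-\Phi(u)\le2\|s\|_1/\lambda$. Since $(1-\gamma)^T\le\gamma$,

$$\mathbb E\Phi(x_T)-\Phi(u)\le2\eta\|s\|_1+\mathbb E\sum_{t=0}^T\omega_t\langle g_t,z_t\rangle.\tag{13}$$

**Step 3. A pathwise bound.** From now on, fix a coordinate and omit its index. Write (11) as

$$z_{t+1}=(1-\rho_t)(z_t-\eta h_t)-\rho_t\big(\eta h_t+\gamma(u-o_t)/\rho_t\big).$$

Convexity of the square gives

$$z_{t+1}^2\le(1-\rho_t)z_t^2-2\eta(1-\rho_t)z_th_t+2\eta^2h_t^2+2\gamma^2U^2/\rho_t.$$

Use $2\eta\rho_tz_th_t\le\rho_tz_t^2/8+8\eta^2h_t^2$ and $\rho_t\ge\alpha_t$, and multiply by $v_t/(2\eta)$. This yields

$$z_tm_t\le\frac{v_t}{2\eta}\Big[\big(1-\tfrac78\alpha_t\big)z_t^2-z_{t+1}^2\Big]+5\eta v_th_t^2+\frac{\gamma\lambda}{\alpha_t}v_tU^2.\tag{14}$$

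To pass from $m_t$ to $g_t$, let $\theta=(1-\beta_1)/\beta_1$, so that $g_t=m_t+\theta(m_t-m_{t-1})$. With $\omega_{T+1}=0$, summation by parts gives

$$\sum_{t=0}^T\omega_tz_tg_t=\sum_{t=0}^T\omega_tz_tm_t+\theta\sum_{t=0}^Tm_t(\omega_tz_t-\omega_{t+1}z_{t+1}).$$

For $t<T$, (9) implies $\omega_{t+1}\le\frac43\omega_t$ and $\omega_{t+1}-\omega_t\le\alpha_t\omega_t$. Together with (11), these give

$$|\omega_tz_t-\omega_{t+1}z_{t+1}|\le4\omega_t\big(\alpha_t|z_t|+\eta|h_t|+\gamma U\big).$$

The same bound holds at $t=T$ because $\alpha_T\ge1/2$. By Young's inequality,

$$4\theta|m_t|\big(\alpha_t|z_t|+\eta|h_t|+\gamma U\big)\le\frac{\alpha_tv_tz_t^2}{16\eta}+\frac{\gamma\lambda}{\alpha_t}v_tU^2+(68\theta^2+4\theta)\eta v_th_t^2.$$

Combine this with (14) and shift the index in the terms containing $z_{t+1}^2$. For $1\le t\le T$, the coefficient of $z_t^2/(2\eta)$ is $\omega_t(1-\frac34\alpha_t)v_t-\omega_{t-1}v_{t-1}$. By (9), it is at most $\omega_tB_t$, where

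$$B_t=(v_t-v_{t-1})_+-\tfrac12\alpha_tv_{t-1}.$$

Since $z_0=0$ and the term containing $z_{T+1}^2$ is nonpositive,

$$\sum_t\omega_tz_tg_t\le\frac1{2\eta}\sum_t\omega_tB_tz_t^2+\frac{C\eta}{\beta_1^2}\sum_t\omega_tv_th_t^2+2\gamma\lambda U^2\sum_t\frac{\omega_t}{\alpha_t}v_t.\tag{15}$$

**Step 4. Expectations.** Let $A_t=\{v_{t-1}<\kappa s\}$, an event determined before $g_t$ is drawn. We bound the three sums in (15) in turn.

Outside $A_t$, we have $(v_t-v_{t-1})_+\le\beta_2g_t^2/(2\kappa s)$. The conditional mean of this quantity is at most $\beta_2s/(2\kappa)\le\alpha_t\kappa s/4$. On $A_t$, we use $(v_t-v_{t-1})_+\le|g_t|$. Hence

$$\mathbb E_tB_t\le-\tfrac14\alpha_t\kappa s+2s\mathbf 1_{A_t}.$$

The factor $z_t^2$ is bounded deterministically. By (11), Lemma 6(i), $\gamma U\le\eta$ and $\alpha\ge2\beta_2$,

$$|z_t|\le\eta(\beta_2^{-1/2}+1)/\alpha\le\eta\beta_2^{-3/2}.$$

For the second sum, note that $\mathbb Em_t^2\le s^2$. Outside $A_t$ we have $v_t\ge\kappa s/2$, and on $A_t$ we have $v_th_t^2\le|m_t|\beta_2^{-1/2}$. Therefore

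$$\mathbb Ev_th_t^2\le\frac{2s}\kappa+s\sqrt{\frac{\mathbb P(A_t)}{\beta_2}}\le\frac{3s}\kappa+\frac{s\,\mathbb P(A_t)}{\beta_2}.$$

For the third sum, $\mathbb Ev_t\le s$ by Jensen's inequality. Finally, splitting the time range at $T/2$ gives

$$\sum_t\omega_t\mathbb P(A_t)\le Wp+\frac2\gamma(1-\gamma)^{T/2}\le Wp+2\beta_2^3.$$

Substituting these bounds and (10) into (15), we get

$$\mathbb E\sum_t\omega_tz_tg_t\le-\frac{\kappa s}{8\eta}\,\mathbb E\sum_t\omega_t\alpha_tz_t^2+4\lambda sU^2+\frac{C\eta Ws}{\beta_1^2\kappa}\Big(1+\frac p{\beta_2^3}\Big).\tag{16}$$

**Step 5. Recovering the penalty.** By (12), Cauchy–Schwarz and (10),

$$(x_T-u)^2\le\frac{8\gamma}{\lambda^2}+\frac4\gamma\sum_t\omega_t\alpha_tz_t^2.$$

The first term on the right of (16) is therefore at most $-\frac{\kappa\lambda s}{32}\mathbb E(x_T-u)^2+\eta s/4$. Sum over the coordinates, insert the result into (13), and bound $W$ by (10). This proves (2). □

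## C Proofs of the Results in Sec. 5

### C.1 Proof of Theorem 2

Setting to zero a coordinate with $|u_i|>1/\lambda$ raises $F(u)$ by at most $\sigma_i|u_i|\le\lambda\sigma_iu_i^2$. It therefore suffices to treat $\|u\|_\infty\le1/\lambda$.

Let $\hat\sigma_i^2=\frac1n\sum_ja_{j,i}^2$. Conditionally on $S$, we apply Theorem 1 with

$$\Phi=\hat F,\qquad s_i^2=\max\{\hat\sigma_i^2,2\sigma_i^2\}+\delta,\qquad\kappa=\frac\nu{4\sqrt b}.$$

Its hypotheses follow from Assumption 1, (3) and $n\ge128$. Note that $s_i\ge\sigma_i$ and $\mathbb Es_i^2\le4\bar\sigma_i^2$.

**Step 1. The training gradients stay noisy.** Call $S$ *good for $i$* if $\hat\sigma_i^2\le2\sigma_i^2$ and, at every reachable iterate, the $i$-th gradient coordinate of one uniformly drawn training sample has second moment at least $\nu^2\sigma_i^2/2$.

Chernoff's bounds give

$$\mathbb P(\hat\sigma_i^2>2\sigma_i^2)\le e^{-n/(3K)},\qquad\mathbb P(\hat\sigma_i^2<\sigma_i^2/2)\le e^{-n/(8K)}.$$

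In case (a), $S$ is good for $i$ outside these two events.

In case (b), Lemma 6(ii) and (4) confine the iterates to $\mathcal X=[-3/\lambda,3/\lambda]^d$. Let

$$Z_i=\sup_{x\in\mathcal X}\Big\{\mathbb E\big[a_i^2\ell'(\langle a,x\rangle,y)^2\big]-\frac1n\sum_ja_{j,i}^2\,\ell'(\langle a_j,x\rangle,y_j)^2\Big\}.$$

The expectation inside the supremum is at least $\nu^2\sigma_i^2$. Each summand lies in $[0,K\sigma_i^2]$ and is $2LK\sigma_i^2$-Lipschitz in the prediction. Symmetrization, Lemma 8 and (4) give

$$\mathbb EZ_i\le4LK\sigma_i^2\cdot\frac3\lambda\,\mathbb E\Big\|\frac1n\sum_j\epsilon_ja_j\Big\|_1\le\frac{12LK\sigma_i^2\|\sigma\|_1}{\lambda\sqrt n}\le\frac{\nu^2\sigma_i^2}4.$$

McDiarmid's inequality then gives $\mathbb P(Z_i>\nu^2\sigma_i^2/2)\le e^{-n\nu^4/(8K^2)}$.

In both cases, $S$ is good for $i$ with probability at least $1-2e^{-n/(8K_*)}$.

**Step 2. The training inequality.** Suppose $S$ is good for $i$. Then $\mathbb E_tg_{t,i}^2\ge\sigma_*^2:=\nu^2\sigma_i^2/(2b)$, and $g_{t,i}^2\le Q\sigma_*^2$ with $Q=2bK/\nu^2$. Also $\sigma_*^2/4+\delta\ge\kappa^2s_i^2$. Lemma 7 and (3) give $p_i\le e^{-n/(8K)}$.

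Averaging over $S$ and using (3), we get $\mathbb Ep_i\le3e^{-n/(8K_*)}\le3\beta_2^6$. Since $p_i^2\le p_i$, Cauchy–Schwarz gives $\mathbb E[s_ip_i]\le4\bar\sigma_i\beta_2^3$. No union bound over coordinates is needed. With $\zeta=\kappa\lambda/32$, inequalities (2) and (3) now imply

$$\mathbb E\big[\hat F(x_T)-\hat F(u)+\zeta\|x_T-u\|_\sigma^2\big]\le8\lambda\|u\|_{\bar\sigma}^2+\frac{C\|\bar\sigma\|_1}{\kappa\lambda n}.\tag{17}$$

**Step 3. From training risk to population risk.** By symmetrization and Lemma 8,

$$
\begin{aligned}
&\mathbb E\sup_x\big[(F-\hat F)(x)-(F-\hat F)(u)-\zeta\|x-u\|_\sigma^2\big]\\
&\qquad\le2\,\mathbb E\sup_\Delta\Big[\Big\langle\frac1n\sum_j\epsilon_ja_j,\Delta\Big\rangle-\frac\zeta2\|\Delta\|_\sigma^2\Big]
=\sum_i\frac{\sigma_i^2/n}{\zeta\sigma_i}=\frac{\|\sigma\|_1}{\zeta n}.
\end{aligned}
$$

Adding this to (17) proves (5). □

### C.2 Proof of Theorem 3

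Let $Y=R\|\sigma\|_1$ and $\epsilon=1/(8\sqrt n)$. Under $\mathcal D_\pm$, set $a=\sigma$. Let $y=\pm Y$ with probability $\frac12+\epsilon$, and $y=\mp Y$ otherwise.

The vector $\pm R\mathbf 1$ is a minimizer, and the excess risk of $x$ is at least $2\epsilon|\langle\sigma,x\rangle\mp Y|$. The two excess risks of any $x$ therefore sum to at least $4\epsilon Y$.

The Kullback–Leibler divergence between the two laws of $S$ is at most $16n\epsilon^2=1/4$. By Pinsker's inequality, their total variation distance is at most $1/2$. So the two expected excess risks sum to at least $2\epsilon Y$, and one of them is at least $\epsilon Y$. □

### C.3 Proof of Theorem 4

In each construction, a sample has type I or type II with equal probability. The features of the two types are supported on disjoint blocks of coordinates. Every nonzero feature has a fixed magnitude, so $K=2$.

**Part 1.** Let $k=C_0n$ for a large absolute integer $C_0$.

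- A type I sample draws $k$ independent uniform signs and repeats each $D_1$ times, with magnitude $1/(kD_1)$. Its label is independent and uniform on $\{-1,0,1\}$.
- A type II sample has $D_2$ features equal to $1/D_2$, and label $1$.

The vector equal to $0$ on the first block and $1$ on the second is a population minimizer, and the problem lies in $\mathcal P$.

Let $\vartheta\in\mathbb R^k$ collect the averages of $x$ over the repeated groups, and let $\bar x$ be its average over the second block. At prediction $z$, the mean type I loss is at least $\frac23+\frac13|z|$. Khintchine's inequality therefore gives

$$F(x)-\min F\ge\frac{\|\vartheta\|_2}{6\sqrt2\,k}+\frac12|\bar x-1|.\tag{18}$$

For $\mu>0$, the penalized minimizer is constant on each group and on the second block. Its penalty has the form $\mu_1\|\vartheta\|_2^2+\mu_2\bar x^2$, where

$$\mu_2=k^p(D_2/D_1)^{1-p}\mu_1.$$

For $\mu=0$, put $\mu_1=\mu_2=0$. Because $p\ne1$, we can choose $D_1,D_2$, independently of $\mu$, so that $\mu_2\ge k^3\mu_1$. The objective separates across the two blocks.

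Let $A$ be the sign matrix of the type I samples. It has $n'\le n$ rows and $k$ columns. By Theorem 4.6.1 of Vershynin (2018), its singular values lie within $\sqrt k\pm C(\sqrt{n'}+t)$ with probability at least $1-2e^{-t^2}$. Take $t=\sqrt n$ and $C_0$ large. With probability at least $1-3e^{-cn}$, the singular values lie in $[\sqrt k/2,2\sqrt k]$ and at least $n/4$ type I labels are nonzero. We work on this event.

If $\mu_2\ge1$, then $\bar x\le1/2$, because the training loss is 1-Lipschitz in $\bar x$. By (18), the excess risk is at least $1/4$.

If $\mu_2<1$, then $\mu_1\le k^{-3}$. The lower bound on the singular values gives a vector $\vartheta^\circ$ that interpolates the type I labels and has $\|\vartheta^\circ\|_2\le2k$. Comparing with it shows that the type I samples contribute at most $4/k$ to the training loss of the minimizer. For large $n$, this forces $\|A\vartheta\|_1/k\ge n/8$. Hence

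$$\frac{\|\vartheta\|_2}k\ge\frac{\sqrt n}{16\sqrt k}=\frac1{16\sqrt{C_0}},$$

and (18) completes the proof of Part 1.

**A second family.** The remaining arguments use problems with parameters $M,\tau,H>0$ and $D\in\mathbb N$.

- A type I sample has one feature, equal to $1$. Its label is $0$ with probability $\frac12+n^{-1/2}$, and $M$ otherwise.
- A type II sample has $D$ features equal to $\tau/D$, and label $\tau H$.

The vector $(0,H,\dots,H)$ is a minimizer. The problem lies in $\mathcal P$ if $\tau\le1$ and $\tau H^2\le1$. Write $x^{(1)}$ for the first weight and $x^{(2)}$ for the average of the others. Then

$$F(x)-\min F\ge n^{-1/2}|x^{(1)}|+\tfrac\tau2|x^{(2)}-H|.\tag{19}$$

The training risk splits as $\hat F(x)=\phi_1(x^{(1)})+\phi_2(x^{(2)})$, where $\phi_2$ is $\tau$-Lipschitz. Let $N_0$ and $N_M$ count the two type I labels, and define

$$\mathcal E=\{N_M-N_0>\sqrt n,\ \ N_M+N_0\ge n/4\}.$$

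By the central limit theorem, $(N_M-N_0)/\sqrt n$ converges in law to $\mathcal N(-1,1/2)$. So $\mathbb P(\mathcal E)\ge c$ for large $n$. On $\mathcal E$, the slope of $\phi_1$ is below $-n^{-1/2}$ to the left of $M$, and above $n^{-1/2}$ to its right.

**Part 2.** Take $M=\sqrt n$, $\tau=H=1$ and $D=n^2$, and fix $S\in\mathcal E$. Write $G_t=g_t+\mu x_t$ for the regularized gradient.

We first bound the overshoot caused by momentum. Consider one coordinate and a level $l\ge x_0$ such that $G_t\ge0$ whenever $x_t>l$. If $x_t>l$, let $t_0<t$ be the last earlier time with $x_{t_0}\le l$. For $t_0\le j<t$,

$$m_j\ge(1-\beta_1)^{j-t_0}m_{t_0},\qquad v_j\ge(1-\beta_2)^{(j-t_0)/2}v_{t_0}.$$

By Lemma 6(i), $-h_j\le(1-\beta_1)^{(j-t_0)/2}\beta_2^{-1/2}$. Summing over $j$ gives

$$x_t\le l+\frac{2\eta}{\beta_1\sqrt{\beta_2}}\le l+\frac14.\tag{20}$$

The corresponding lower bound holds by symmetry.

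*Case $\mu\ge4/D$.* Every coordinate of the second block has $g_t\ge-1/D$, so (20) applies with $l=1/4$. Thus $x_t^{(2)}\le1/2$ at all times, and (19) gives excess risk at least $1/4$.

*Case $\mu<4/D$.* In the first coordinate, $G_t\ge0$ above $M$ and $G_t\le0$ below $0$. By (20), this coordinate stays in $[-\frac14,M+\frac14]$. For large $n$ we then have $|\mu x_t^{(1)}|\le1/2$. It follows that $G_t^2\le9/4$ and $\mathbb E_tG_t^2\ge1/16$.

This coordinate runs Adam on $\Phi(z)=\phi_1(z)+\mu z^2/2$. Its update has the form (8) with $o_t=x_t^{(1)}$, for any value of $\lambda$. Apply the statement proved in Appendix B with

$$u=M,\qquad U=2\sqrt n,\qquad\lambda=\frac1{256n},\qquad s=2,\qquad\kappa=\frac1{16}.$$

Lemma 7 with $\sigma_*^2=1/16$ and $Q=36$ gives $p\le e^{-1/(144\beta_2)}\le\beta_2^3$. Hence, for all large $T$,

$$\mathbb E\Phi(x_T^{(1)})-\Phi(M)\le\frac18+\frac C{\beta_1^2}\Big(\eta\log\frac{256n}\eta+n\beta_2\Big)\le\frac14.$$

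The last step uses $\eta\le n^{-1/2}$, with $n$ large, and $n\beta_2\le c\beta_1^2$, with $c$ small. Therefore

$$n^{-1/2}\,\mathbb E|x_T^{(1)}-M|\le\mathbb E\phi_1(x_T^{(1)})-\phi_1(M)\le\frac14+\frac{\mu M^2}2\le\frac12.$$

So $\mathbb E|x_T^{(1)}|\ge\sqrt n/2$, and (19) gives expected excess risk at least $1/2$. □

### C.4 Proof of Theorem 5

Let $\mathcal D$ be the member of the second family with $D=1$, $\tau=n^{-1/2}$, $H=n^{1/4}$ and $M=2H$. Let $\mathcal D'$ be the same problem with the two coordinates exchanged. Couple the training sets by letting $S'$ be the exchanged copy of $S$, and suppose $S\in\mathcal E$.

The function $\psi=\phi_1-\phi_2$ is strictly decreasing on $(-\infty,2H]$, and

$$\hat F_S(x)-\hat F_{S'}(x)=\psi(x_1)-\psi(x_2).$$

Let $x$ minimize $\hat F_S+\mathcal R$, and let $x'$ minimize $\hat F_{S'}+\mathcal R$. Adding their optimality inequalities cancels $\mathcal R$ and leaves

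$$\psi(x_1)-\psi(x_2)\le\psi(x_1')-\psi(x_2').\tag{21}$$

Suppose that both have excess risk below $n^{-1/4}/2$ on their own problems. By (19), $|x_1|+|x_2-H|<H$, which implies $x_1<x_2<2H$. The left side of (21) is then positive. In the same way $x_2'<x_1'<2H$, so the right side is negative. This is a contradiction.

Thus on $\mathcal E$ at least one of the two outputs has excess risk at least $n^{-1/4}/2$. For a fixed $\mathcal R$, one of the two problems therefore has failure probability at least $\mathbb P(\mathcal E)/2$.

If $\mathcal R$ is symmetric, take $x'=(x_2,x_1)$. The two excess risks are then equal, so $x$ itself fails. This argument is deterministic on $\mathcal E$, so it holds for all symmetric $\mathcal R$ at once. □

## D Proofs of Auxiliary Lemmas

### D.1 Proof of Lemma 6

By Jensen's inequality,

$$m_t^2\le\sum_{j\le t}\beta_1(1-\beta_1)^{t-j}g_j^2\le q_t/\beta_2.$$

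This proves (i), including the case $v_t=0$.

For (ii), let $l_j=\log(v_j^2/\delta)\ge0$, with $l_{-1}=0$. Since $v_j^2\ge(1-\beta_2)v_{j-1}^2+\beta_2g_j^2$,

$$\beta_2\frac{g_j^2}{v_j^2}\le\beta_2+(1-\beta_2)\Big(1-\frac{v_{j-1}^2}{v_j^2}\Big)\le\beta_2+(1-\beta_2)(l_j-l_{j-1}).$$

The weights $\gamma(1-\gamma)^{t-j}$ increase in $j$. Summation by parts therefore gives, for every $t$,

$$\sum_{j\le t}\gamma(1-\gamma)^{t-j}\frac{g_j^2}{v_j^2}\le1+\frac{\gamma l_t}{\beta_2}\le2.$$

Next, Jensen's inequality and $v_j^2\ge(1-\beta_2)^kv_{j-k}^2$ give

$$h_j^2\le\sum_{k=0}^j\beta_1\Big(\frac{1-\beta_1}{1-\beta_2}\Big)^k\frac{g_{j-k}^2}{v_{j-k}^2}.$$

These coefficients sum to at most $2$. Exchanging the order of summation yields $\sum_{j\le t}\gamma(1-\gamma)^{t-j}h_j^2\le4$. By (1) and Cauchy–Schwarz,

$$\lambda|x_{t+1}|\le1+\sum_{j\le t}\gamma(1-\gamma)^{t-j}|h_j|\le3.\qquad\square$$

### D.2 Proof of Lemma 7

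For $j<t$, put $Y_j=(1-\beta_2)^{t-1-j}g_j^2/(Q\sigma_*^2)\in[0,1]$. Then $q_{t-1}=Q\beta_2\sigma_*^2\sum_jY_j$.

On $[0,1]$ we have $e^{-y}\le1-(1-e^{-1})y$. Hence

$$\mathbb E_je^{-Y_j}\le\exp\big(-(1-e^{-1})(1-\beta_2)^{t-1-j}/Q\big).$$

Conditioning successively and using $t\ge2/\beta_2$, we obtain

$$\mathbb Ee^{-\sum_jY_j}\le\exp\Big(-\frac{(1-e^{-1})(1-e^{-2})}{Q\beta_2}\Big)\le e^{-1/(2Q\beta_2)}.$$

Markov's inequality gives $\mathbb P\big(\sum_jY_j<1/(4Q\beta_2)\big)\le e^{-1/(4Q\beta_2)}$, which is the claim. □
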